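# Emergence and scaling laws in SGD learning of shallow networks of linear width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze online stochastic gradient descent (SGD) on the squared loss for the target $f_*(x)=\sum_{p\le P}a_p\sigma(\langle x,v_p^*\rangle)$. The input is Gaussian in $\mathbb R^d$, the directions $v_p^*$ are orthonormal, and $\sigma$ is smooth and even with information exponent $k_*>2$. Ren, Nichani, Wu and Lee proved that a two-layer student learns these directions through sharp transitions when $P$ is at most a small power of $d$. For the same student and update rule, started from a quasi-polynomially small initialization, we prove sharp transitions for every $P\le d$. A student with $O(P)$ neurons reaches super-polynomially small loss from $\tilde O(d^{k_*-1}\|a\|_1/a_{\min})$ samples. For equal coefficients, this extends the admissible teacher width from $d^{1/28}$ to $d$ and lowers the sample bound from at least $P^{10}d^{k_*-1}$ to $\tilde O(Pd^{k_*-1})$. For $a_p\propto p^{-\beta}$ with $\beta>1/2$, we identify the leading constant of the scaling law and raise the data exponent from $\frac{2\beta-1}{2\beta}$ to $\frac{2\beta-1}{\max(1,\beta)}$.

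## 1 Introduction

When online SGD learns a single-index model with information exponent $k_*>2$, the loss stays flat for about $d^{k_*-1}$ steps and then falls abruptly [BGJ21]. Large networks instead show smooth power laws in data and model size [KMH+20]. The additive hypothesis [MLGT23] reconciles the two: many abrupt transitions at different times can add up to a power law.

Ren, Nichani, Wu and Lee [RNWL25] proved this picture for the target

$$f_*(x)=\sum_{p=1}^P a_p\,\sigma(v_p^*\cdot x),\qquad x\sim\mathcal N(0,I_d).$$

They train both layers together and allow a diverging condition number. Their proof matches each learned direction with exactly one student neuron, using polynomially small gaps between the initial overlaps. Every error must be smaller than these gaps, which forces a narrow teacher and a small step size. Three difficulties arise once these restrictions are dropped.

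- **Linear width** ($P\asymp d$). Several neurons may reach one direction almost simultaneously, and one neuron may be drawn to several directions. Such collisions have to be analyzed.
- **Large step size.** The noise is larger than the gaps, so the gaps no longer decide which neuron wins. Learned neurons also fluctuate, and the absolute size of the resulting forces is too large to neglect.
- **Constant overparameterization.** With $m=O(P)$ student neurons, a coupon-collector argument cannot supply a neuron for every direction.

### 1.1 Our Contributions

**Theorem (informal).** *For every $P\le d$, online SGD with $m=O(P)$ student neurons learns $f_*$ to loss $d^{-\omega(1)}$ from $\tilde O(d^{k_*-1}\|a\|_1/a_{\min})$ samples. Each direction is learned in a window of relative length $\tilde O(d^{1-k_*/2})$.*

For equal coefficients, the comparison is as follows. Logarithmic factors are omitted in the first and last columns.

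| | Teacher width | Student width | Sample bound |
|---|---|---|---|
| [RNWL25, Theorem 2.1] | $P\lesssim d^{1/28}$ | $P\log P$ | at least $P^{10}d^{k_*-1}$ |
| Theorem 2.1 below | $P\le d$ | $O(P)$ | $Pd^{k_*-1}$ |

The rate $Pd^{k_*-1}$ was obtained in [OSSW24] for tasks of comparable strength. That algorithm trains layer by layer on the correlation loss and uses at least $P^{3/2}$ neurons, with an exponent that grows with the condition number. Our analysis rests on two mechanisms.

- *Synchronization.* A neuron gains appreciable norm only after merging with a reference trajectory attached to one teacher direction. Colliding neurons therefore act as a single neuron.
- *Decaying noise.* The labels are noiseless, as in [RNWL25], so the gradient noise shrinks with the residual. Tracking this decay permits a much larger constant step size.

**Proposition (informal).** *Let $a_p\propto p^{-\beta}$ with $\beta>1/2$. The loss at step $t$ is $(1+o(1))\frac{a_1^2}{2(2\beta-1)}(t/T_1)^{(1-2\beta)/\beta}$ for an explicit deterministic $T_1$. With $n$ samples and a tuned constant step size, it is*

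$$\Theta(m^{1-2\beta})+\tilde\Theta\big((n/d^{k_*-1})^{-(2\beta-1)/\max(1,\beta)}\big).$$

**Organization.** Section 2 states the results and Section 3 outlines the argument. Further related work and all proofs are in the appendices.

## 2 Problem Setting and Main Results

### 2.1 Setting and Algorithm

**Architecture.** The directions $v_1^*,\dots,v_P^*\in\mathbb R^d$ are orthonormal, $a_1\ge\dots\ge a_P>0$, and $\sum_pa_p^2=1$. The student is

$$f(x)=\sum_{k=1}^m\|v_k\|^2\sigma(\bar v_k\cdot x),\qquad \bar v_k=v_k/\|v_k\|.$$

**Assumption (link function).** The function $\sigma$ is even and $C^4$, and its derivatives up to order four grow at most polynomially. Its normalized Hermite coefficients $\hat\sigma_j$ satisfy $\sum_j\hat\sigma_j^2=1$. The first nonzero one has index $k_*=2I$, where $I\ge2$.

**Algorithm.** The $v_k(0)$ are independent and uniform on the sphere of radius $\sigma_0$. With a fresh Gaussian sample $x_t$ at each step,

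$$v_k(t+1)=v_k(t)-\eta\nabla_{v_k}\tfrac12\big(f_*(x_t)-f(x_t)\big)^2 .$$

The population loss is $\mathcal L=\frac12\mathbb E(f_*-f)^2$. We write $\bar v_{k,p}=\bar v_k\cdot v_p^*$. The weight that the student places on direction $p$ is

$$\hat a_p=\sum_k\|v_k\|^2\,\mathbf 1\{\bar v_{k,p}^2>1/2\}.$$

### 2.2 Complexity of SGD Learning

Suppose the goal is to learn the top $P_*$ directions. Put $a_*=a_{P_*}$ and $c_\star=4I(I-1)\hat\sigma_{2I}^2$, and define

$$P_{\rm eff}=\sum_p\min\Big(1,\frac{a_p^2}{a_*^2}\Big),\qquad A=\sum_p\min\Big(a_p,\frac{a_p^2}{a_*}\Big),\qquad T_p=\frac1{c_\star\eta a_p}\Big(\frac d{2\log m}\Big)^{I-1}.$$

Then $P_{\rm eff}\le P$ and $1\le A\le\|a\|_1$. For the lower bound on emergence times, set

$$h_p^{\max}=\max\{2\log m,\ d\max_k\bar v_{k,p}^2(0)\},\qquad T_p^-=\Big(1-\frac1{\log d}\Big)\Big(\frac{2\log m}{h_p^{\max}}\Big)^{I-1}T_p .$$

**Theorem 2.1 (Main theorem for online SGD).** *Fix $\sigma$ and $C_0>0$. There are constants $C,C_1$ such that the following holds for all large $d$. Let $1\le P_*\le P\le d$ and $m,a_*^{-1},\eta^{-1}\le d^{C_0}$. Assume*

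$$m\ge CP_{\rm eff},\qquad \eta\le\frac1{A\,d^I\log^Cd},\qquad \sigma_0=\exp(-\log^{C_1}d).$$

*Put $T=\lfloor2T_{P_*}\rfloor$ and $\delta_\eta=(\eta A\log^Cd)^{1/2}\le d^{-I/2}$. With probability at least $1-1/m-1/d$, there are times $\tau_p\in\mathbb N\cup\{\infty\}$ such that, with $\theta_p=\tau_p+\lceil\log^3d/(\eta a_p)\rceil$, the following hold for all $t\le T$ and $p\in[P]$.*

*(a) **(Unused neurons.)** Every neuron satisfies $\|v_k(t)\|^2\le\sigma_0$ or $\max_q\bar v_{k,q}^2(t)\ge1-d\delta_\eta^2$.*

*(b) **(Sharp transition.)** If $t<\tau_p$, then $\hat a_p(t)\le2e^{-\log^2d}$. If $t\ge\theta_p$, then $|\hat a_p(t)-a_p|\le\delta_\eta a_p$.*

*(c) **(Emergence time.)** If $p\le P_*$, then $\theta_p\le\big(1+O(\frac{\log\log m}{\log m})\big)T_p\le\frac32T_p$. If $t\le T_p^-$, then $t<\tau_p$ and $\max_k\bar v_{k,p}^2(t)\le C\log^2d/d$.*

*(d) **(Loss value.)** With $E(t)=\sum_pa_p^2\min(1,T_p^2/t^2)$,*

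$$\frac12\sum_pa_p^2\mathbf 1\{t<\tau_p\}-\frac{E(t)}{\log d}\ \le\ \mathcal L(t)\ \le\ \frac12\sum_pa_p^2\mathbf 1\{t<\theta_p\}+\frac{E(t)}{\log d}.$$

*If $P_*=P$, then also $\mathcal L(T)\le e^{-(\log^2d)/2}$.*

We note the following.

- At the largest admissible step size, $T=\tilde O(d^{k_*-1}A/a_*)$. When $P_*=P$, this is $\tilde O(d^{k_*-1}\|a\|_1/a_P)$.
- For each $p$, the ratio $T_p^-/T_p$ tends to one in probability as $m,d\to\infty$ (Appendix D). For $p\le P_*$, the emergence time is therefore deterministic to first order.
- Two hypotheses are stronger than in [RNWL25]. We need four derivatives of $\sigma$, and $\sigma_0$ is quasi-polynomially rather than polynomially small.
- In its own parameter range, [RNWL25] also identifies the winning neuron for each direction. It further covers $m\ll P_{\rm eff}$, where the learned directions need not be the top ones. We do not extend those two statements.

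### 2.3 Neural Scaling Laws

Let $a_p=a_1p^{-\beta}$ with $\beta>1/2$ fixed. Then $P_{\rm eff}=O(P_*)$, so $m\ge C'P_*$ suffices for a constant $C'$.

**Proposition 2.2 (Scaling law).** *In the setting of Theorem 2.1, let $t\le T_{P_*}$ satisfy $t/T_1\to\infty$ and $t/T_P\to0$. Then, in probability,*

$$\mathcal L(t)=(1+o(1))\,\frac{a_1^2}{2(2\beta-1)}\Big(\frac t{T_1}\Big)^{\frac{1-2\beta}\beta}.$$

**Corollary 2.3 (Data scaling).** *Let $m,n\le\operatorname{poly}(d)$ and $\bar\beta=\max(1,\beta)$. For a large constant $C'$, put $\tilde n=n/(d^{k_*-1}\log^{C'}d)$. Suppose that $\min(m,\tilde n^{1/\bar\beta})$ tends to infinity and is $o(P)$. For a suitable constant step size, with probability tending to one,*

$$\mathcal L(n)=\Theta\big(m^{1-2\beta}+\tilde n^{-(2\beta-1)/\bar\beta}\big).$$

The corresponding corollary of [RNWL25] has exponent $(2\beta-1)/(2\beta)$. It also loses a polynomial in $P$ in the data term and logarithms in the width term. The new exponent is larger for every $\beta>1/2$, and twice as large for $\beta\ge1$. It does not conflict with minimax rates for noisy labels, since the labels here are exact.

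## 3 Overview of Proof Ideas

### 3.1 The Idealized Learning Dynamics

While an overlap is small, $(d\bar v_{k,p}^2)^{1-I}$ decreases by about $c_\star\eta a_pd^{1-I}$ per step. The largest initial value of $d\bar v_{k,p}^2$ is about $2\log m$, which explains $T_p$. Once a direction is fitted, it stops attracting neurons. This is the deflation mechanism of [GRWZ21, RNWL25].

Instead of predicting the winner for each direction, we reserve a *private* neuron whose other coordinates cannot grow before their own directions are fitted. The private neuron may lose the race, but it guarantees a deadline. A proposal procedure in the style of [GS62] finds private neurons with constant overparameterization.

### 3.2 Online Stochastic Gradient Descent

**Learned directions.** At each step the same random map updates the direction of every neuron. We apply these maps to $v_p^*$ as well, and call the resulting trajectory the *anchor*. Near the anchor, the residual coefficient that increases a neuron's norm also contracts its distance to the anchor. Neurons that have gained norm therefore stay together.

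**Averaging.** The anchors fluctuate around the teacher directions. Their forces on other neurons largely cancel over time, and we capture this cancellation with Young's inequality for sums [You36]. At the critical exponent $2$, that inequality costs only a logarithm.

**Ties.** A neuron could gain norm while resting at a saddle between several directions. We show that the gradient noise is nondegenerate there and that the neuron leaves quickly. Escape by noise is a classical idea [Pem90, GHJY15, DKLH18]. Here the noise level must be controlled from both sides while it decays.

These estimates are joined by a stopping-time induction, as in [RL24, RNWL25].

## 4 Conclusion

Sharp transitions persist up to $P=d$, with constant overparameterization and a step size independent of any gap at initialization. We have not proved a matching lower bound on the sample complexity. It also remains to treat polynomially small initialization in this regime, and to allow label noise.

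## A Additional Related Works

**Theory of scaling laws.** The quadratic activation is treated in [BEVW25], for teacher width $d^\gamma$ with $\gamma<1$ and SGD on the Stiefel manifold. The works [DKLM26, NB26] study statistically optimal scaling laws for targets with power-law coefficients. That SGD noise scales with the loss is well known [WWS22], and its effect on rates in noiseless linear regression is analyzed in [BBG20].

**Learning shallow networks.** The case $P=d$ appears in [LMZ20] for the absolute-value link and bounded condition number. Correlation-loss dynamics are studied in [ŞBH24, RL24], and the greedy matching used by [RNWL25] comes from [BGP24]. More recently, [ZXDF26] treats standard initialization, with a modified gradient flow, equal coefficients and polylogarithmic teacher width. The paper [ZBG26] studies $P\asymp d$ using closure approximations, and also observes that fitted components reduce the gradient noise. Merging of neurons under SGD is studied in [CKYG23].

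## B Structure of Gradient and Initialization

**Conventions.** Put

$$L=\log d,\qquad\Gamma=L^{C_1}=\log(1/\sigma_0),\qquad\epsilon=\Gamma^{-12},\qquad\omega=e^{-L^2}.$$

Constants $c,C$ depend on $\sigma$ and $C_0$. The symbol $\tilde O$ hides powers of $L$ whose exponents do not depend on $C_1$. We choose $C_1$ larger than all these exponents, so that $\tilde O(1)=o(\Gamma)$. We then choose the constant of the theorem so that $m$ is large and

$$\eta\le\Gamma^{-28}/(Ad^I).$$

By rotation invariance we take $v_p^*=e_p$, and we set $a_q=0$ for $P<q\le d$. Write $u_k=\bar v_k$ and $w_k=\|v_k\|^2$, and call $w_k$ the *mass* of neuron $k$. For a sequence $X$, let $X^+$ be its next value and $\Delta X=X^+-X$. A sum over an interval $J=[s,t]$ runs over the steps $s\le i<t$.

### B.1 Population and Per-sample Gradients

Let $K(s)=\sum_{i\ge I}\hat\sigma_{2i}^2s^{2i}$, so that $\mathbb E[\sigma(u\cdot x)\sigma(u'\cdot x)]=K(u\cdot u')$ for unit vectors $u,u'$. Then $K\in C^4[-1,1]$, and

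$$|K^{(j)}(s)|\le C|s|^{2I-j}\le C|s|^{4-j}\ \ (j\le4),\qquad sK'\ge4K,\qquad s^2K''\ge3sK',\qquad\kappa:=K'(1)\ge4.$$

Let $r=f_*-f$. On the unit ball define

$$R(u)=\sum_pa_pK(u_p)-\sum_kw_kK(u\cdot u_k),\qquad \nabla_SR=\nabla R-(u\cdot\nabla R)u,$$

where $u_p$ is the $p$-th coordinate of $u$. For a unit vector $u$, put

$$\alpha(u)=2\eta\,r(x)\sigma(u\cdot x),\qquad\zeta(u)=\eta\,r(x)\sigma'(u\cdot x)\big(x-(u\cdot x)u\big).$$

Their conditional means are $2\eta R(u)$ and $\eta\nabla_SR(u)$. One SGD step reads

$$u^+=\frac{(1+\alpha)u+\zeta}{\sqrt{(1+\alpha)^2+\|\zeta\|^2}},\qquad w^+=w\big((1+\alpha)^2+\|\zeta\|^2\big).\tag{1}$$

A *particle* is any adapted sequence of unit vectors that follows the first equation. Since $\sigma$ is even, the negative of a particle is a particle.

Write $X=O_*(s)$ if the conditional $L^n$ norm of $X$ is at most $(Cn)^Cs$ for all $n\ge1$. Markov's inequality then gives $|X|=\tilde O(s)$ outside an event of probability $\omega^{10}$. We use polynomially many such bounds at each step, and call the step *regular* if all of them hold. Restricting to regular steps changes the first two moments of $X$ by $O(\omega^4s)$ and $O(\omega^4s^2)$. These changes are absorbed by the error terms below.

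**Lemma B.1 (One step).** *Suppose $r(x)=O_*(\rho)$ with $\omega\le\rho\le1$. Let $u\ne g$ be particles, $\ell=\|u-g\|$ and $z=(u-g)/\ell$. On a regular step,*

$$\begin{aligned}
\Delta u_q&=\zeta_q+\tilde O\big(\eta^2\rho^2(1+d|u_q|)\big),\\
\Delta\log w&=2\alpha+\tilde O(\eta^2\rho^2d),\\
\Delta\log\ell&=z\cdot(\zeta(u)-\zeta(g))/\ell+\tilde O(\eta^2\rho^2d).
\end{aligned}$$

*Each of the three leading terms is $O_*(\eta\rho)$.*

*Proof.* By Hölder's inequality, $\alpha$ and $e\cdot\zeta$ are $O_*(\eta\rho)$ for any predictable unit vector $e$, and $\|\zeta\|=O_*(\eta\rho\sqrt d)$. By the mean value theorem, the differences of these quantities between $u$ and $g$ obey the same bounds multiplied by $\ell$.

With $\zeta'=\zeta/(1+\alpha)$, we have $u^+=(u+\zeta')/\sqrt{1+\|\zeta'\|^2}$. Since $\eta d\le1/d$, Taylor expansion gives the first two formulas.

The map $(u,\alpha,\zeta)\mapsto u^+-u-\zeta$ is smooth and vanishes to second order in $(\alpha,\zeta)$. Hence $u^+-g^+=u-g+\zeta(u)-\zeta(g)+\tilde O(\eta^2\rho^2d\,\ell)$ in norm, which gives the third formula. ∎

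Two particles that coincide stay equal, so that case needs no estimate.

**Lemma B.2 (Nondegenerate noise).** *Let $r_0=\sum_pb_p\sigma(x_p)$, and let $\Upsilon=\sigma'(u\cdot x)(z\cdot x)$ for unit vectors $u,z$. Then $\|r_0\Upsilon\|_{L^2}\ge c\|b\|$.*

*Proof.* The quantity $\mathbb E[\sigma'(x_p)^2\Upsilon^2]$ is a continuous function of the correlation matrix of $(x_p,u\cdot x,z\cdot x)$, and it is always positive. Indeed, $z\cdot x\neq0$ almost surely, and either $(x_p,u\cdot x)$ has a positive density or $\sigma'(u\cdot x)^2=\sigma'(x_p)^2$. By compactness it is at least $c$.

Gaussian integration by parts now gives

$$c\|b\|^2\le\mathbb E\big[\|\nabla r_0\|^2\Upsilon^2\big]=\mathbb E\Big[r_0\Upsilon\Big(\Upsilon\sum_pb_p\big(x_p\sigma'(x_p)-\sigma''(x_p)\big)-2\nabla\Upsilon\cdot\nabla r_0\Big)\Big].$$

The inner sum has independent centered terms, so its $L^4$ norm is $O(\|b\|)$. The $L^4$ norm of $\|\nabla r_0\|$ is also $O(\|b\|)$. The right side is therefore at most $C\|b\|\,\|r_0\Upsilon\|_{L^2}$. ∎

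### B.2 Initialization

Write $u_k(0)=Z_k/\|Z_k\|$ with independent $Z_k\sim\mathcal N(0,I_d)$. With probability at least $1-1/(2d)$, every $k$ satisfies

$$\max_qZ_{k,q}^2\le CL,\qquad\|Z_k\|^2=d\big(1+\tilde O(d^{-1/2})\big),\qquad\frac1d\sum_q(1+Z_{k,q}^2)^{2I}\le C.\tag{2}$$

Define the clock of direction $q$ by $\phi_q(t)=c_\star\eta a_qt/d^{I-1}$, and let $\chi_q=(a_*/(2a_q))^{1/(I-1)}$. Call $q$ *strong* if $\chi_q\le3$ and *weak* otherwise. There are $O(P_{\rm eff})$ strong directions, and they include $[P_*]$. For weak $q$, set $h_q=2\chi_q\log m$, which is infinite if $a_q=0$. Then $\phi_q(T)\le h_q^{1-I}$.

**Lemma B.3 (Private neurons).** *Fix $D\ge1$, and suppose $m\ge C(D)P_{\rm eff}$. With probability at least $1-1/m$, each strong $p$ has a neuron $k(p)$ with the following properties. Put*

$$h_p=Z_{k(p),p}^2,\qquad S_k=\{q:Z_{k,q}^2\ge h_q-2D\}.$$

*Then $S_{k(p)}=\{p\}$ and $2\log m-5\log\log m\le h_p\le8\log m$. Moreover, $|S_k|\le\lceil2\log m\rceil$ for all $k$.*

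*Proof.* Constants in this proof may depend on $D$.

*Weak directions.* For weak $q$,

$$\mathbb P(q\in S_k)\le2e^Dm^{-\chi_q}\le Cm^{-3}a_q^2/a_*^2.$$

So, outside an event of probability $CP_{\rm eff}/m^2\le1/(2m)$, no $S_k$ contains a weak direction.

*Order statistics.* For strong $q$, let $Y_{q,1}\ge Y_{q,2}\ge\cdots$ be the sorted values of $(Z_{k,q}^2)_k$. The corresponding rankings of the neurons are independent uniform permutations, independent of the values. Put

$$n_q(j)=\#\{i:Y_{q,i}\ge Y_{q,j}-2D\}.$$

The tail $\bar F(y)=\mathbb P(Z_{1,1}^2\ge y)$ satisfies $\bar F(y-2D)\le C_D\bar F(y)$ for some $C_D\ge1$. We can represent $\bar F(Y_{q,i})$ as $E_i/E_{m+1}$, where $E_i$ are the arrival times of a unit Poisson process $\Pi$. Therefore

$$n_q(j)\le\Pi(C_DE_j)\le4C_Dj+X_q,\qquad X_q:=2C_D\sup_i(E_i-2i)_++\sup_s(\Pi(s)-2s)_+ .$$

The $X_q$ are i.i.d., and they have exponential tails by the maximal inequality for exponential martingales. Let $\vartheta=1/(100C_D)$. If $C(D)$ is large, then $\sum_q(4C_D+X_q)\le\vartheta m/2$ with probability $1-e^{-cm}$. Condition on values with this property.

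*The procedure.* Start with $j_q=1$ for all strong $q$, and let each $q$ *mark* its top $n_q(j_q)$ neurons. If the $j_q$-th neuron of some $q$ carries a mark from another direction, increase $j_q$ by one and place the additional marks. Repeat as long as possible, and abort if $\lfloor\vartheta m\rfloor$ marks have been placed.

Reveal the rankings one mark at a time. Each mark is uniform among the neurons not yet marked by the same direction, so it lands on an already marked neuron with probability at most $2\vartheta$. With probability $1-e^{-cm}$, there are at most $4\vartheta^2m$ such collisions.

Each increase of a $j_q$ uses a distinct mark on a neuron with at least two marks. Hence there are at most $8\vartheta^2m$ increases. The number of marks requested is then at most

$$\vartheta m/2+32C_D\vartheta^2m<\lfloor\vartheta m\rfloor,$$

so the procedure ends without aborting. Let $k(q)$ be the final $j_q$-th neuron of $q$. Then $S_k$ is the set of directions that marked $k$, and $S_{k(q)}=\{q\}$.

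*Ranks.* Put $j_0=\lceil2\log m\rceil$. If $j_q>j_0$, other directions have marked all of the top $j_0$ neurons of $q$. Conditionally on the ranking of $q$, each of their marks hits this set with probability at most $2j_0/m$. Thus

$$\mathbb P(j_q>j_0)\le\binom{\lfloor\vartheta m\rfloor}{j_0}\Big(\frac{2j_0}m\Big)^{j_0}\le(2e\vartheta)^{j_0}\le m^{-4}.$$

The same bound holds for the probability that a given neuron receives $j_0$ marks.

Finally, $Y_{q,1}\le8\log m$ with probability at least $1-2m^{-3}$. The number of values above $2\log m-5\log\log m$ is binomial with mean at least $c\log^2m$, so it exceeds $j_0$ with probability $1-e^{-c\log^2m}$. A union bound completes the proof. ∎

From now on we condition on (2) and on the event of Lemma B.3. The constant $D$ is fixed in Lemma C.9. We take $m$ large enough that $h_q-2D\ge\log m$ for all $q$.

## C Online SGD Dynamics

### C.1 Preliminaries

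**Anchors.** Let $\bar a_t=\min\{a_1,d^{I-1}/(\eta t)\}$. For $t\le T$ we have $\bar a_t\ge a_*$.

Direction $p$ is *awake* at time $t$ if $a_p\ge\bar a_t/L^I$. When $p$ first becomes awake, we start a massless particle $g_p$ at $e_p$. This is the *anchor* of $p$, and we put $y_p=g_p-e_p$.

A neuron *locks* to $p$ when it first comes within distance $\omega$ of $\pm g_p$, and it keeps this label afterwards. Let $W_p$ be the total mass locked to $p$, and let $b_p=a_p-W_p$.

Let $\tau_p$ be the first time at which $W_p\ge\omega$, and define $\theta_p$ as in the theorem. Direction $p$ is *dormant* before $\tau_p$, *in transition* on $[\tau_p,\theta_p)$, and *settled* from $\theta_p$ on. Put

$$\tilde a_p=(b_p)_+\mathbf 1\{t<\theta_p\},\qquad\lambda_k=\sum_p\tilde a_pu_{k,p}K'(u_{k,p})\ge0,\qquad\Lambda_k(J)=\eta\sum_J\lambda_k .$$

**Noise scales.** Let $\rho_t^\circ=(\sum_pa_p^2\mathbf 1\{t<\theta_p\})^{1/2}$. Set $\rho_0=1$ and

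$$\rho_{t+1}=\max\big\{(1-\eta\bar a_t/L^I)\rho_t,\ \rho^\circ_{t+1},\ \omega^{1/4}\big\}.$$

This sequence is adapted and nonincreasing. Define

$$\nu=\Gamma^4\eta\rho_t^2,\qquad\delta_p=\sqrt{\nu/a_p},\qquad\delta=\sqrt{L^I\nu/\bar a_t}.$$

Then $\delta_p\le\delta$ for awake $p$. Terms of size $\operatorname{poly}(d)\,\omega$ are much smaller than $\eta\nu$, and we call them *negligible*.

**Variation norms.** For a real sequence $X$ on an interval $J$, let

$$[X]_J=\sup\Big(\sum_i|X(t_{i+1})-X(t_i)|^2\Big)^{1/2},\qquad\|X\|_J=\max_J|X|+[X]_J,$$

where the supremum is over increasing sequences in $J$. We have $\|XY\|_J\le\|X\|_J\|Y\|_J$.

For $J=[s,t]\subset[0,T]$ and $J^-=[s,t-1]$, the partial sums of $\varphi\,\Delta X$ satisfy

$$\Big[\sum\varphi\,\Delta X\Big]_J\le CL\,\|\varphi\|_{J^-}[X]_J .\tag{3}$$

We recall the argument of [You36]. By Cauchy–Schwarz, a partition with $n\ge2$ cells has an interior point whose removal changes the left Riemann sum by at most $[\varphi]_{J^-}[X]_J/(n-1)$. Removing points one at a time bounds $|\sum_J\varphi\Delta X|$ by the right side of (3). Apply this bound on each cell of a partition, and use the superadditivity of $[X]^2$.

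**Induction Hypothesis C.1.** At time $t$:

- **(H1)** Every awake $p$ has $\|y_p\|_\infty\le\delta_p$ and $b_p\ge-a_p\delta_p$. If $p$ is settled, then $|b_p|\le a_p\delta_p$.
- **(H2)** Every neuron locked to $p$ is within $3\omega$ of $\pm g_p$.
- **(H3)** Every neuron not locked before time $t$ has $\Lambda_k([0,t])\le\Gamma/2$, $\ \sigma_0^2/e\le w_k\le\sigma_0$, and $\sum_q\|u_{k,q}\|_{[0,t]}^2\le\Gamma^4$.
- **(H4)** Every $q$ has $\phi_q(t\wedge\theta_q)\le(h_q-D)^{1-I}$.

The hypothesis holds at time zero. Let $t_*$ be its first failure time, capped at $T$. All estimates below concern steps $t<t_*$, and we will deduce that the hypothesis holds at $t_*$ too.

By (H4), every unsettled direction has $a_p\le\bar a_t$. Also $\bar a_{t+1}/\bar a_t\ge1-\eta\bar a_t/d^{I-1}$. Induction on $t$ therefore gives

$$\rho_t^2\le\sum_p\min(a_p,\bar a_t)^2\le\bar a_t\min(A,\,d\bar a_t).\tag{4}$$

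We also have $\nu\le\epsilon^2\rho_t^2/(Ad^I)$, $\ \eta\sum_{t\le T}\bar a_t\le CLd^{I-1}$, and $\sum_{p\text{ awake}}a_p\le L^IA$. Together with (4), these yield

$$\begin{gathered}
\nu\le\epsilon^2\bar a_td^{-I},\qquad\eta\sum_{t<t_*}\nu=\tilde O(\epsilon^2/d),\qquad\delta=\tilde O(\epsilon)d^{-I/2},\\
a_p\delta_p\le\epsilon\bar a_td^{(1-I)/2},\qquad\sum_{p\text{ awake}}a_p\delta_p=\tilde O(\epsilon)\rho_t/\sqrt d .
\end{gathered}\tag{5}$$

In particular, $d\delta\le1/\Gamma$ and $\|y_p\|\le\sqrt d\,\delta_p\le d^{-1/2}$.

**The residual.** By (H2) and (H3), up to a term that is negligible in $C^3$,

$$R(u)=\sum_p\tilde a_pK(u_p)+\sum_{p:\tau_p\le t}R_p(u),\qquad R_p(u)=(b_p-\tilde a_p)K(u_p)+W_p\big(K(u_p)-K(u\cdot g_p)\big).$$

Set $R_p=0$ for dormant $p$. Otherwise $|b_p-\tilde a_p|\le a_p\delta_p$, $W_p\le2a_p$, and

$$\nabla R_p=\Big((b_p-\tilde a_p)K'(u_p)-W_p\big(K'(u\cdot g_p)-K'(u_p)\big)\Big)e_p-W_pK'(u\cdot g_p)\,y_p .\tag{6}$$

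**Lemma C.2 (Residual estimates).** *For $t<t_*$:*

*(i) $r=\sum_pb_p\sigma(x_p)+O_*(\tilde O(\epsilon)\rho_t)$, $\ \|b-\tilde a\|=\tilde O(\epsilon)\rho_t$, and $r=O_*(\rho_t)$.*

*(ii) $\|R\|_{C^3}\le C\bar a_t$, and $\|\nabla\sum_pR_p(u)\|\le C\epsilon\bar a_t\sum_{p:\tau_p\le t}u_p^2+Cd\nu$.*

*(iii) Let $p$ be awake and $q\ne p$. Let $u=g_p+\ell z$ with $u,z$ unit vectors and $\ell>0$. Then*

$$R(g_p)=b_p+O(d\nu),\qquad(\nabla_SR(g_p))_q=-\kappa a_py_{p,q}+O(\nu),$$

$$z\cdot\big(\nabla_SR(u)-\nabla_SR(g_p)\big)/\ell=-\kappa b_p+O\big(\bar a_t\ell+a_p\ell^2+\epsilon\bar a_td^{1-I}\big).$$

*Proof.* (i) Up to a negligible term, $r-\sum_pb_p\sigma(x_p)=\sum_pW_p(\sigma(x_p)-\sigma(g_p\cdot x))$. This is $O_*(\sum_pW_p\|y_p\|)$, so (5) gives the first claim. The second also follows from (5). For the third, note that $\|\tilde a\|\le\rho_t$, and that $\sum_pb_p\sigma(x_p)=O_*(\|b\|)$ by the Marcinkiewicz–Zygmund inequality.

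(ii) Let $g^s=e_p+sy_p$ for $s\in[0,1]$. For $j\le3$ and a unit vector $z$,

$$\frac d{ds}\Big(K^{(j)}(u\cdot g^s)(z\cdot g^s)^j\Big)=K^{(j+1)}(u\cdot g^s)(u\cdot y_p)(z\cdot g^s)^j+jK^{(j)}(u\cdot g^s)(z\cdot g^s)^{j-1}(z\cdot y_p).\tag{7}$$

So the $j$-th derivative of $R_p$ along $z$ is at most $Ca_p\sqrt d\,\delta_p(|u_p|+|z_p|+d^{-1/2})^3$ in absolute value. By (5), the sum over $p$ is $O(\epsilon\bar a_t)$. Since $\tilde a_p\le\bar a_t$, the $C^3$ bound follows.

In (6), the coefficient of $e_p$ has absolute value at most

$$Ca_p\sqrt d\,\delta_p(|u_p|+\|y_p\|)^2\le C\epsilon\bar a_tu_p^2+Cd^{3/2}\nu\delta .$$

The last term of (6) has norm at most $C\epsilon\bar a_tu_p^2+Cd^2\nu\delta^2$. Sum the former terms using orthogonality and the latter by the triangle inequality, and use $d\delta\le1$.

(iii) Write $R=a_pK(u_p)-W_pK(u\cdot g_p)+R'$, where $R'$ collects the directions $j\ne p$ and negligible terms. For $j\ne p$ we have $|g_{p,j}|\le\delta$. If $j$ is awake, we also have $|g_p\cdot y_j|\le\|g_p\|_1\delta_j\le2\delta_j$. Equations (5)–(7) give, up to negligible terms,

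$$|R'(g_p)|+\|\nabla R'(g_p)\|_\infty\le C\Big(\bar a_t\delta^3+\delta^2\max_ja_j\delta_j+\delta^3\sum_ja_j\delta_j\Big)\le\nu,$$

$$\|\nabla^2R'(g_p)\|\le C\bar a_t\delta^2+C(\delta+d\delta^2)\max_ja_j\delta_j\le\epsilon\bar a_td^{1-I}.$$

In particular $|g_p\cdot\nabla R'(g_p)|=O(\nu)$.

Next, $1-g_{p,p}=\|y_p\|^2/2\le d\nu/a_p$, and the spherical gradient of $K(u\cdot g_p)$ vanishes at $g_p$. This proves the first two formulas.

For the third, use (ii) and $|z\cdot g_p|=\ell/2$. The left side equals

$$\nabla^2R(g_p)[z,z]-g_p\cdot\nabla R(g_p)+O(\bar a_t\ell).$$

Since $|z_p|\le\ell/2+\|y_p\|$, direction $p$ contributes $-\kappa b_p+O(a_p\ell^2+d\nu)$. The contribution of $R'$ was bounded above. ∎

**Concentration.** For each neuron and anchor, consider the increments $\zeta_q$, $K'(u_q)\zeta_q$ and $2\alpha$. For each pair $(u_k,\pm g_p)$, consider the leading term of $\Delta\log\ell$. Restrict these increments to regular steps, center them, and stop them at $t_*$.

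This gives polynomially many martingales $M$, whose increments are bounded by predictable quantities $s_i=\tilde O(\eta\rho_i)$. By Hoeffding's lemma, $\exp(\pm\vartheta M-\vartheta^2\sum s_i^2/2)$ is a supermartingale for each $\vartheta>0$. Take a union bound over all intervals and over $O(L^2)$ dyadic values of $\vartheta$. With probability $1-\operatorname{poly}(d)\,\omega$, all steps before $t_*$ are regular, and for every $J=[s,t]$,

$$|M(t)-M(s)|\le\Gamma^{-1}\Big(\eta\sum_J\nu\Big)^{1/2}.\quad\text{Consequently}\quad[M]_{[0,t_*]}=\tilde O(\epsilon)d^{-1/2}.\tag{8}$$

We work on this event. Below, $M$ denotes whichever of these martingales is relevant.

### C.2 Dynamics of the Learned Directions

**Lemma C.3 (Anchors and masses).** *(H1) holds at $t_*$. After a neuron locks to $p$, the time $\tau_p\wedge t_*$ is reached within $O(\Gamma/(\eta a_p))$ steps.*

*Proof.* By Lemmas B.1 and C.2, for $q\ne p$,

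$$\Delta y_{p,q}=-\eta\kappa a_py_{p,q}+\Delta M+O(\eta\nu),\qquad\Delta\log W_p=4\eta b_p+\Delta M+O(\eta d\nu)+\iota .\tag{9}$$

The second formula holds when $W_p>0$. It uses that $\alpha(u_k)-\alpha(g_p)$ is negligible for a neuron locked to $p$. The term $\iota\ge0$ accounts for newly locked neurons. Their total mass is at most $2m\sigma_0$, so $\iota$ is negligible when $W_p\ge\omega/2$.

Before $\tau_p$, we have $4b_p\ge3a_p$. At the first lock $\log W_p\ge-2\Gamma-2$. This proves the second claim.

For (H1), let $X$ be $y_{p,q}$, or $\log(W_p/a_p)$ from time $\tau_p$ on. In both cases $\Delta X=-\eta a_p\psi(X)+\text{perturbation}$, where $\psi(X)=\kappa X$ or $\psi(X)=4(e^X-1)$.

Consider a block of $\lceil1/(\eta a_p)\rceil$ steps. Since $p$ is awake, $\delta_p$ decreases by a factor of at most $3$ on the block. By (8) and $d\delta\le1/\Gamma$, the accumulated perturbation is $O(\delta_p/\Gamma)$. As $\psi$ is Lipschitz on $(-\infty,1]$, Gronwall's inequality keeps $X$ within $O(\delta_p/\Gamma)$ of the unperturbed orbit.

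The unperturbed orbit moves monotonically toward zero without crossing it. If it starts below $-1/10$, it gains at least $1/20$ over the block. If it starts in $[-1/10,1/10]$, it contracts by a factor of at least $40$. In the latter case $\varrho=|X|/\delta_p$ satisfies

$$\varrho_{\rm end}\le\varrho_{\rm start}/10+O(1/\Gamma),\qquad\max_{\rm block}\varrho\le3\varrho_{\rm start}+O(1/\Gamma).$$

The same inequalities hold for $X_+/\delta_p$ whenever $X$ starts below $1/10$.

Both $y_{p,q}$ and $(\log(W_p/a_p))_+$ start at zero, so they remain $O(\delta_p/\Gamma)$. Since $\log(W_p/a_p)\ge-L^2$ at $\tau_p$ and $\log(1/\delta_p)=O(L^2)$, we have $|\log(W_p/a_p)|=O(\delta_p/\Gamma)$ after $O(L^2)$ blocks. This is before $\theta_p$. Finally, $|y_{p,p}|=\|y_p\|^2/2\le d\delta_p^2\le\delta_p$. ∎

**Lemma C.4 (Cancellation in time).** *Let $Y_{p,q}$ and $Y_p^0$ be the partial sums, started at $\tau_p$, of $\eta W_py_{p,q}$ and $\eta(b_p-\tilde a_p)$. On $[0,t_*]$,*

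$$[Y_{p,q}]=\tilde O(\epsilon)d^{-1/2}\quad(q\ne p),\qquad[Y_{p,p}]+[Y_p^0]=\tilde O(\epsilon).$$

*Proof.* The transition period contributes total variation at most $CL^3\max_t\delta=\tilde O(\epsilon)/d$ to each sum. The total variation of $Y_{p,p}$ is $O(\eta\sum d\nu)=\tilde O(\epsilon^2)$.

After $\theta_p$, we have $W_py_{p,q}=a_py_{p,q}+O(\nu)$ and $b_p=-a_p\log(W_p/a_p)+O(\nu)$. By (9), both $X=y_{p,q}$ and $X=\log(W_p/a_p)$ then satisfy

$$X^+=(1-\gamma)X+\Delta N,$$

with $\gamma=\eta\kappa a_p$ and $\gamma=4\eta a_p$ respectively. By (5) and (8), $[N]$ is $\tilde O(\epsilon)d^{-1/2}$ in the first case and $\tilde O(\epsilon)$ in the second.

Set $N=0$ up to time $\theta_p$. Solving the recursion gives

$$\gamma\sum_{\theta_p\le i<t}X(i)=X(\theta_p)\big(1-(1-\gamma)^{t-\theta_p}\big)+\sum_{i\ge0}\gamma(1-\gamma)^iN(t-1-i).$$

The last sum is an average of shifts of $N$. So the left side has seminorm at most $|X(\theta_p)|+[N]$. ∎

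**Lemma C.5 (Synchronization).** *(H2) holds at $t_*$. Moreover, suppose $p$ is awake and dormant, and an unlocked neuron is within $L^{-I-1}$ of $\pm g_p$. Then it locks within $O(L^2/(\eta a_p))$ steps, unless $\tau_p\wedge t_*$ comes first.*

*Proof.* Let $\ell$ be the distance from the neuron to the signed anchor. Lemma B.1, Lemma C.2(iii), (5) and (8) give

$$\log\frac{\ell(t)}{\ell(s)}=\eta\sum_{[s,t]}\big(-\kappa b_p+O(\bar a_i\ell+a_p\ell^2)\big)+\tilde O(\epsilon).$$

For a locked neuron, the terms containing $\ell$ are negligible. Also $\eta\sum b_p\ge-[Y_p^0]$, because $\tilde a_p\ge0$. Thus $\ell\le2\omega$ at all times after the lock.

If $p$ is awake and dormant and $\ell\le2L^{-I-1}$, each summand is at most $-3a_p$. This proves the second claim. ∎

### C.3 Maintaining the Induction Hypothesis for Unlocked Neurons

Fix a neuron $k$, and let $t_k$ be the minimum of $t_*$ and its lock time. We work on $[0,t_k]$ and omit $k$ from $u,w,\lambda,\Lambda$ and $Z$. Define $N_q$ by

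$$\Delta u_q=\eta\tilde a_qK'(u_q)-\eta\lambda u_q+\Delta N_q .\tag{10}$$

By Lemma B.1, $|\Delta u_q|\le d^{-2}$, so overshoots at crossing times are harmless.

**Lemma C.6 (Decoupling).** *We have $-1\le\log(w(t)/\sigma_0^2)\le\Lambda([0,t])+1$. Moreover, let $J\subset[0,t_k]$ and $\mathsf m_q=\max_J|u_q|$. Suppose that $u_q$ has constant sign on $J$, or that $\mathsf m_q\le2L^2/\sqrt d$. Then*

$$[N_q]_J\le\Gamma^{-2}(\mathsf m_q+d^{-1/2}),\qquad\|u_q\|_J\le C\Gamma(\mathsf m_q+d^{-1/2}),\qquad\eta\sum_J\tilde a_q|K'(u_q)|\le3+\Lambda(J).$$

*Proof.* Let $\Xi$ be the partial sums of $\eta\nabla\sum_pR_p(u)$. Expanding (6) to first order in $y_p$ gives

$$\Delta\Xi_q=K'(u_q)\Delta Y_q^0-K''(u_q)\sum_ju_j\Delta Y_{q,j}-\sum_pK'(u_p)\Delta Y_{p,q}+O\big(\eta d\nu(|u_q|+d^{-1/2})\big).$$

Indeed, the two Taylor remainders are bounded by $C\eta a_q\|y_q\|^2(|u_q|+\|y_q\|)$ and by $C\eta\sum_pa_p\|y_p\|\delta_p(|u_p|+\|y_p\|)^2$.

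Put $n_j=\|u_j\|_{J^-}$. By (H3), $\sum_jn_j^2\le\Gamma^4$, and so $d^{-1/2}\sum_jn_j\le\Gamma^2$. Each of $K(u_j)$, $K'(u_j)$ and $K''(u_j)$ has norm at most $C\min(n_j,n_j^2)$ on $J^-$. Applying (3) and Lemma C.4 term by term gives

$$[\Xi_q]_J\le\tilde O(\epsilon)\Gamma^4(n_q+d^{-1/2}).$$

By Lemma B.1,

$$\Delta N_q=\Delta\Xi_q-u_q\sum_ju_j\Delta\Xi_j+\Delta M+O\big(\eta\nu(1+d|u_q|)\big).$$

A second application of (3) yields

$$[N_q]_J\le\tilde O(\epsilon)\Gamma^8(n_q+d^{-1/2})=\tilde O(\Gamma^{-4})(n_q+d^{-1/2}).\tag{11}$$

Let $\mathsf G=\eta\sum_J\tilde a_q|K'(u_q)|$. If $u_q$ has constant sign, summing (10) gives $\mathsf G\le(2+\Lambda(J))\mathsf m_q+[N_q]_J$. If $\mathsf m_q\le2L^2/\sqrt d$, then (H4) gives $\mathsf G=\tilde O(\mathsf m_q)$.

In both cases, (10) and $\Lambda(J)\le\Gamma$ imply $\|u_q\|_J\le C\Gamma\mathsf m_q+2[N_q]_J$. Combining this with (11) proves the three bounds.

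For the mass, use

$$\eta R_p(u)=K(u_p)\Delta Y_p^0-K'(u_p)\sum_ju_j\Delta Y_{p,j}+O\big(\eta d\nu(u_p^2+1/d)\big).$$

By (3), its sum over $p$ and over time is $\tilde O(\epsilon)\Gamma^6=o(1)$. Hence

$$\log(w(t)/\sigma_0^2)=4\eta\sum_{[0,t]}\sum_p\tilde a_pK(u_p)+o(1).$$

The claim follows from $0\le4K(s)\le sK'(s)$. ∎

Put $\xi_q=\sqrt d\,|u_q|$ and $\Phi_q=\max(\xi_q,1)^{2-2I}$. Let $\lambda^{\rm rest}$ and $\Lambda^{\rm rest}$ be the contributions of the directions $q\notin S_k$ to $\lambda$ and to $\Lambda([0,t_k])$.

**Lemma C.7 (Small coordinates).** *On an interval $[s,t]$ where $1\le\xi_q\le2L^2$,*

$$\Phi_q(t)=\Phi_q(s)-c_\star d^{1-I}\eta\sum_{[s,t]}\tilde a_q+\eta\sum_{[s,t]}c_i\lambda\Phi_q+O(1/\Gamma),\qquad c_i\in[0,2I].\tag{12}$$

*The following also hold, with constants independent of $D$.*

*(i) If $q\notin S_k$, then $\xi_q\le C(1+Z_q^2)\le CL$ throughout. Moreover, $\Lambda^{\rm rest}\le C/\log m$.*

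*(ii) If $t\le T_q^-$, then $\xi_q(t)\le CL$. This holds in particular while $q$ is not awake.*

*(iii) Once $\xi_q\le1$, it stays at most $2$. Moreover, $\sum_q\|u_q\|_{[0,t_k]}^2\le\Gamma^4$.*

*Proof.* On the interval in (12), $u_q$ has constant sign, say positive. By Lemma C.6, the process $X=\xi_q-\sqrt d\,(N_q-N_q(s))$ equals $\xi_q(1+\tilde O(\Gamma^{-2}))$. It satisfies

$$\Delta X=2I\hat\sigma_{2I}^2\,\eta\tilde a_qd^{1-I}\xi_q^{2I-1}\big(1+\tilde O(1/d)\big)-\eta\lambda\xi_q .$$

Apply the mean value theorem to $X^{2-2I}$ and sum. Since $d^{1-I}\eta\sum\tilde a_q=O(1)$ by (H4), we obtain (12).

Now let $[s,t]$ be any interval on which $\xi_q\le2L^2$. Applying (12) to the last excursion of $\xi_q$ above $1$ gives

$$\Phi_q(t)\ge\Phi_q(s)-\phi_q(t\wedge\theta_q)-O(1/\Gamma).\tag{13}$$

Each use of (13) below gives $\xi_q<L^2$, so its hypothesis persists. The bound (H4) holds at $t_*$ up to one step, which the error term absorbs.

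(i) Let $x=\max(Z_q^2,1)$, so that $x\le h_q-2D$. By (2), (13) and (H4),

$$\Phi_q(t)\ge x^{1-I}-(x+1)^{1-I}-O(1/\Gamma)\ge cx^{-I}.$$

Thus $\xi_q\le Cx$. It follows that

$$\Lambda^{\rm rest}\le\frac Cd\sum_q(h_q-D)^{1-I}(1+Z_q^2)^{2I}+O(1/\Gamma)\le\frac C{\log m}.$$

(ii) Here $\phi_q(t)\le(1-1/L)(h_q^{\max})^{1-I}$, while $\Phi_q(0)\ge(h_q^{\max})^{1-I}$ and $h_q^{\max}\le CL$. So (13) gives $\Phi_q(t)\ge cL^{-I}$. If $q$ is not awake, then $\phi_q(t)\le c_\star L^{-I}$, and hence $t\le T_q^-$.

(iii) If $\xi_q(s)\le1$, then (13) gives $\Phi_q\ge1/2$ afterwards. So $[0,t_k]$ splits into at most two intervals to which Lemma C.6 applies. With (i), this gives $\sum_q\|u_q\|_{[0,t_k]}^2\le C\Gamma^2(|S_k|+1)\le\Gamma^4$. ∎

**Lemma C.8 (Upper bound on the norm growth).** *With probability $1-\operatorname{poly}(d)\,\omega$, every neuron has $\Lambda([0,t_k])=\tilde O(1)$. Consequently (H3) holds at $t_*$.*

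*Proof.* The second claim follows from the first, together with Lemmas C.6 and C.7(iii).

Cut $[0,t_k]$ whenever a direction in $S_k$ wakes, enters transition or settles. Cut it also whenever $\bar a_t$ or $\rho_t$ crosses a power of two. This gives $O(L^2)$ pieces.

Fix a piece, and let $a$ and $\rho$ be the values of $\bar a_t$ and $\rho_t$ at its start. Put

$$\hat\eta=\eta a,\qquad\varsigma^2=\eta\rho^2/a .$$

Then $\eta^2\rho^2=\hat\eta\varsigma^2$, and (4) gives $d\varsigma\le\Gamma^{-14}$.

Since $\lambda\le Ca$, any $\tilde O(1/\hat\eta)$ steps contribute $\tilde O(1)$ to $\Lambda$. This handles the pieces in which a direction of $S_k$ is in transition.

For any other piece, let $\mathcal D$ be the set of awake, dormant directions in $S_k$, and put

$$F(u)=\sum_{q\in\mathcal D}\frac{a_q}aK(u_q).$$

Here $L^{-I}\le a_q/a\le1$, so $0\le F\le1$ and $\|F\|_{C^4}\le C$. By Lemma C.7, every unsettled $q\notin\mathcal D$ has $\xi_q\le CL$, and such directions contribute $O(1)$ to $\Lambda$. Lemma C.2(ii) and $d\nu\le\Gamma^{-10}a\varsigma$ give

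$$\|\nabla R(u)-a\nabla F(u)\|\le\Gamma^{-9}a\Big(\sum_{q\notin\mathcal D}u_q^2+\varsigma\Big).\tag{14}$$

*Step 1: before a coordinate is large.* Let $J$ be the initial part of the piece on which $\max_{\mathcal D}|u_q|\le L^{-2}$. Lemmas C.6 and C.7(iii) give

$$\Lambda(J)\le O(1)+|\mathcal D|L^{-2}(6+\Lambda(J)).$$

Since $|\mathcal D|\le CL$, we get $\Lambda(J)=O(1)$.

If the piece continues past $J$, then at that time $F(u)\ge2f_0$, where $f_0=cL^{-5I}$. It remains to show that the piece ends within $\tilde O(1/\hat\eta)$ further steps. We consider only the next $\Gamma/\hat\eta$ steps.

*Step 2: large gradients.* By Lemma B.1, (8) and (14), on any interval within these steps,

$$F(u(t))-F(u(s))=\hat\eta\sum_{[s,t]}\|\nabla_SF\|^2\pm\Gamma^{-1},\qquad\|u(t)-u(s)\|\le C\hat\eta(t-s)+\Gamma^{-1}.$$

In particular $F\ge f_0$ throughout.

Let $\gamma=f_0^{10}$. A time with $\|\nabla_SF\|>\gamma$ is followed by $c\gamma/\hat\eta$ steps with $\|\nabla_SF\|\ge\gamma/2$, unless the piece ends. These steps add $c\gamma^3$ to the sum.

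Divide time into blocks of $\lceil\Theta/\hat\eta\rceil$ steps, where $\Theta=\tilde O(1)$ is chosen below. Since $F\le1$, only $O(\gamma^{-3})$ blocks contain a time with $\|\nabla_SF\|>\gamma$. It therefore suffices to exclude a block on which $\|\nabla_SF\|\le\gamma$ throughout and which ends at least $L^{I+4}/\hat\eta$ steps before the end of the piece.

*Step 3: the geometry on such a block.* Let $\hat\lambda=u\cdot\nabla F\ge4f_0$. Put $\pi_q=(a_q/a)K'(u_q)/u_q\le Cu_q^2$ for $q\in\mathcal D$, and $\pi_q=0$ otherwise. Then

$$\|\nabla_SF\|^2=\sum_qu_q^2(\pi_q-\hat\lambda)^2 .$$

Let $B=\{q\in\mathcal D:u_q^2\ge cf_0\}$, with $c$ small enough that $\pi_q\le f_0$ off $B$. We obtain

$$\mu:=\sum_{q\notin B}u_q^2\le f_0^{18},\qquad|\pi_q-\hat\lambda|\le Cf_0^9\quad(q\in B).$$

So $B$ is nonempty. It is also constant on the block, because steps are small.

If $|B|=1$, Lemma C.5 shows that the neuron locks within $O(L^{I+2}/\hat\eta)$ steps. This is impossible if $\Theta\ge L^{I+3}$, so assume $|B|\ge2$.

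Let $V$ and $H$ be the gradient and Hessian of $F$ on the unit sphere of $\mathbb R^B$, evaluated at $\hat u=u_B/\|u_B\|$. On the tangent space,

$$H=\operatorname{diag}\big((a_q/a)K''(\hat u_q)\big)-\big(\hat u\cdot\nabla F(\hat u)\big)\mathrm{Id}\ \succeq\ f_0\,\mathrm{Id}.$$

This holds because the diagonal entries are at least $3\pi_q$, while $\hat u\cdot\nabla F(\hat u)\le\hat\lambda+C\mu$.

*Step 4: the noise on such a block.* We claim that $\|b\|\ge\rho/4$ on the block. The sequence $\rho_t$ does not halve during the last $4L^I/\hat\eta$ steps of the piece. Also $\rho_t^\circ\ge a/L^I>\omega^{1/4}$ there, since $\mathcal D\neq\emptyset$. Hence $\rho_j=\rho_j^\circ$ at one of those times $j$.

A direction that is not dormant at some time in the block is awake at that time, so it settles within $3L^{I+3}/\hat\eta$ steps. This is before $j$. All directions counted in $\rho_j^\circ$ are therefore dormant on the block, and $\|b\|\ge\rho_j^\circ/2\ge\rho/4$.

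By Lemmas B.2 and C.2(i), every unit vector $z\in\mathbb R^B$ orthogonal to $u$ then satisfies

$$\mathbb E(z\cdot\zeta)^2\ge c\hat\eta\varsigma^2 .\tag{15}$$

Here and below, expectations are conditional on the past and restricted to regular steps.

*Step 5: a quantity that must increase.* The function $G=\|V\|^2$ is homogeneous of degree zero in $u_B$, so $G^+=G(u_B+\zeta_B/(1+\alpha))$. Its gradient is $2HV/\|u_B\|$, and for $z$ as in (15),

$$\nabla^2G[\zeta_B,\zeta_B]\ge2f_0^2(z\cdot\zeta)^2-C\sqrt G\,\|\zeta_B\|^2 .$$

Its third derivatives are bounded, and $\|\zeta_B\|=\tilde O(\sqrt{\hat\eta}\,\varsigma)$. By (14), the part of $\mathbb E\zeta_B$ orthogonal to $\hat u$ is $\hat\eta(V+O(\mu+\Gamma^{-9}\varsigma))$. Taylor's theorem and (15) give

$$\frac{\mathbb E\Delta G}{\hat\eta}\ge2f_0G-C\sqrt G(\mu+\Gamma^{-9}\varsigma)+cf_0^2\varsigma^2-\tilde O(\varsigma^2\sqrt G+\varsigma^3)\ge f_0G+cf_0^2\varsigma^2-\frac{C\mu^2}{f_0}.$$

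Next, $\Delta\mu=2u_{B^c}\cdot\zeta+\tilde O(\hat\eta d\varsigma^2)$, and the first term is $\tilde O(\varsigma\sqrt{\hat\eta\mu})$. Off $B$ we have $\pi_q-\hat\lambda\le-3f_0$. By (14), $\mathbb E\Delta\mu\le\hat\eta(-f_0\mu+C\Gamma^{-9}\varsigma)$. Therefore

$$\mathbb E\Delta(\mu^2)\le\hat\eta\big(-f_0\mu^2+\Gamma^{-1}\varsigma^2\big).$$

Put $Q=G-f_0^{-3}\mu^2$ and $\Sigma=G+f_0^{-3}\mu^2+\varsigma^2$, so that $\Sigma\ge|Q|+\varsigma^2$. The preceding estimates give

$$\mathbb E\Delta Q\ge cf_0^2\hat\eta\Sigma,\qquad|\Delta Q|^2=\tilde O(\hat\eta\varsigma^2\Sigma).$$

Since $\rho\ge a/L^I$, we have $\sqrt{\hat\eta}\le L^I\varsigma$. Hence also $|\Delta Q|=\tilde O(\varsigma^2)$.

*Step 6: escape.* Let $s_0=\Theta_1\varsigma^2$, where $\Theta_1=\tilde O(1)$ is large. Define

$$\varpi=\sqrt{Q^2+s_0^2},\qquad\Psi=\varpi-Q .$$

As a function of $Q$, it satisfies $\Psi'=-\Psi/\varpi$ and $0\le\Psi''\le2\Psi/\varpi^2$. For large $\Theta_1$ we have $|\Delta Q|\le s_0/2$, so $\Psi$ and $\varpi$ change by bounded factors in one step. Using $s_0\le\varpi\le\Theta_1\Sigma$, we get

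$$\mathbb E\Delta\Psi\le-\frac\Psi\varpi\Big(\mathbb E\Delta Q-\frac{C\,\mathbb E|\Delta Q|^2}{s_0}\Big)\le-\frac{cf_0^2\hat\eta}{\Theta_1}\Psi .$$

Fix a starting time. Kill the process at the end of the piece, at an irregular step, or when one of the adapted conditions fails: (14), $F\ge f_0$, $\|\nabla_SF\|\le\gamma$, $|B|\ge2$, or $\|b\|\ge\rho/4$.

Until it is killed, $d^{-C}\le\Psi\le C$. The probability of surviving a whole block is therefore at most

$$d^C\exp(-cf_0^2\Theta/\Theta_1),$$

which is at most $\omega$ for a suitable $\Theta=\tilde O(1)$. A union bound over neurons and starting times excludes the block described in Step 2. ∎

### C.4 Convergence Guarantees

**Lemma C.9 (Deadlines).** *For a suitable constant $D$, (H4) holds at $t_*$.*

*Proof.* For weak directions, this follows from the definition of $h_q$.

Let $p$ be strong. Follow its private neuron $k=k(p)$ up to time $t_k\wedge\tau_p$. During this time $\tilde a_p=a_p-O(\omega)$. By Lemma C.7(i), the neuron can lock only to $p$. By symmetry assume $u_p(0)>0$.

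*Stage 1.* While $1\le\xi_p\le L^2$, we have $\Lambda\le\Lambda^{\rm rest}+\tilde O(1/d)\le C/\log m$. Equation (12) first gives $\Phi_p\le2h_p^{1-I}$, so $\xi_p$ cannot leave through $1$. It then gives

$$0\le\Phi_p(t)\le h_p^{1-I}(1+C/\log m)-\phi_p(t).$$

Since $h_p\le8\log m$, this stage ends by clock time $h_p^{1-I}+C_2h_p^{-I}$, where $C_2$ does not depend on $D$.

*Stage 2.* Rewrite (10) as

$$\Delta u_p=\eta\tilde a_pK'(u_p)(1-u_p^2)-\eta\lambda^{\rm rest}u_p+\Delta N_p .$$

Start from $u_p=x\in[L^2/\sqrt d,1/4]$. By Lemmas C.6 and C.7(i), the last two terms accumulate to at most $x/4$ in absolute value while $0<u_p\le2x$. So $u_p$ stays above $x/2$, and it doubles within $Cx^{2-2I}/(\eta a_p)$ steps.

Summing over the doublings, $u_p$ reaches $1/4$ in clock time $O(L^{4-4I})$. This is $o(h_p^{-I})$, because $h_p\le CL$ and $4I-4>I$.

*Stage 3.* By the same argument $u_p$ now stays above $1/8$, so $\lambda\ge ca_p$. By (H3), this lasts at most $O(\Gamma/(\eta a_p))$ steps before $t_k\wedge\tau_p$. By Lemma C.3, $\theta_p\wedge t_*$ follows within another $O(\Gamma/(\eta a_p))$ steps. The clock time spent is $O(\Gamma d^{1-I})=o(h_p^{-I})$.

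Take $D=C_2+1$. Adding the three stages gives

$$\phi_p(t_*\wedge\theta_p)\le h_p^{1-I}+Dh_p^{-I}\le(h_p-D)^{1-I}.\qquad∎$$

### C.5 Proof of Theorem 2.1

The events in (2), Lemma B.3, (8) and Lemma C.8 hold together with probability at least $1-1/m-1/d$. On their intersection, Lemmas C.3, C.5, C.8 and C.9 show that the induction hypothesis holds at $t_*$. It therefore holds on all of $[0,T]$.

By (4), $\delta^2\le L^I\Gamma^4\eta A\le\delta_\eta^2/4$. Part (a) follows from (H1)–(H3). Part (b) follows from (H1) and $|\hat a_p-W_p|\le m\sigma_0$.

For part (c), let $p\le P_*$. By (H4) and Lemma B.3,

$$T\wedge\theta_p\le\Big(\frac{2\log m}{2\log m-5\log\log m-D}\Big)^{I-1}T_p\le\tfrac32T_p<T .$$

This is the upper bound on $\theta_p$. For any $p$ and $t\le T_p^-$, Lemma C.7(ii) bounds $\bar v_{k,p}^2$ up to the lock time of $k$. In particular, no neuron locks to $p$. A neuron locked to another direction has $|\bar v_{k,p}|\le\delta+3\omega$. This proves (c).

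For part (d), Lemma C.2(i) gives $2\mathcal L(t)=\|\tilde a\|^2+\tilde O(\epsilon)\rho_t^2$. We have $\tilde a_p=a_p-O(\omega)$ before $\tau_p$, $\ \tilde a_p\in[0,a_p]$ in transition, and $\tilde a_p=0$ afterwards. Since $\bar a_t\le c_\star(2\log m)^{I-1}a_pT_p/t$, inequality (4) gives $\rho_t^2=\tilde O(E(t))$. This proves the two-sided bound.

If $P_*=P$, all directions are settled by time $\frac32T_P$. From then on, $\rho_t$ contracts at rate at least $\eta a_P/L^I$ until it reaches $\omega^{1/4}$. This takes $\tilde O(1/(\eta a_P))=o(T_P)$ steps. Hence $\rho_T=\omega^{1/4}$ and $\mathcal L(T)\le\omega^{1/2}$. ∎

## D Scaling Law Derivations

*Proof of Proposition 2.2.* We have $T_p=p^\beta T_1$. Put $p_t=(t/T_1)^{1/\beta}$. The hypotheses give $p_t\to\infty$, $p_t\le P_*$ and $p_t=o(P)$. In particular $m\to\infty$, and

$$\frac12\sum_{p>p_t}a_p^2=(1+o(1))\frac{a_1^2\,p_t^{1-2\beta}}{2(2\beta-1)},\qquad E(t)=O(p_t^{1-2\beta}).$$

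By Theorem 2.1(c), every direction unsettled at time $t$ has $p\ge(1-o(1))p_t$. Part (d) then gives the upper bound.

For the lower bound, let $s=(\log m)^{-1/2}$. The spherical cap bound $\mathbb P(|\bar v_{k,p}(0)|\ge x)\le2e^{-dx^2/2}$ gives

$$\mathbb P\big(h_p^{\max}>2(1+s)\log m\big)\le2m^{-s}=o(1).$$

By Markov's inequality, the directions with this property carry a vanishing fraction of $\sum_{p>p_t}a_p^2$, in probability. Every other direction has $T_p^-\ge(1-o(1))T_p$, so $\tau_p>t$ once $p\ge(1+o(1))p_t$. Part (d) gives the lower bound. ∎

*Proof of Corollary 2.3.* Take $P_*=\lfloor\min(m/C',\tilde n^{1/\bar\beta})\rfloor$, and choose $\eta$ so that $T_{P_*}=n$. Then $\eta^{-1}\le\operatorname{poly}(d)$ and $\eta=O(P_*^\beta d^{I-1}/n)$.

Direct summation gives $P_{\rm eff}=O(P_*)$ and $A=O(P_*^{\bar\beta-\beta}\log d)$. Therefore

$$\eta Ad^I=O\big(P_*^{\bar\beta}d^{2I-1}\log d/n\big)=O(\log^{1-C'}d).$$

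For large $C'$, the hypotheses of Proposition 2.2 hold at $t=n$. It gives $\mathcal L(n)=\Theta(P_*^{1-2\beta})$, which is the claim. ∎
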